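# Distributed optimization on unbalanced graphs via matrix balancing: a min-cut theorem for time-invariant algorithms

Claude

*Autonomous unpublished manuscript*

Dear editor,

In a distributed optimization problem (DOP), $N\geqslant2$ agents seek the solution $\omega^\star$ of

$$\min_{\omega\in\mathbb R^n}\ \sum_{i=1}^N f_i(\omega),\tag{1}$$

where the cost $f_i$ is known to agent $i$ alone. A basic measure of the communication cost of a continuous-time algorithm is the number of real signals on each link. This letter asks how small that number can be on a given directed graph.

The Lagrangian algorithm of [1] sends $2n$ signals on each link of a weight-balanced graph. The algorithm of [2] keeps the auxiliary states local and sends $n$. Li and Ding [3] extended it to unbalanced graphs, with gains that do not depend on the convexity constants. They rely on a balancing lemma [4]: for the Laplacian $L$ of a strongly connected graph, there is a positive diagonal matrix $\Xi$ such that $\Xi L$ has zero column sums. Every link still carries a whole state vector.

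One way to send fewer than $n$ signals is to change the transmitted direction over time, using a common clock or random seed [5, 6]. A time-invariant alternative is to give each coordinate its own subgraph [7]. On a directed graph this requires $n$ arc-disjoint strongly connected spanning subgraphs. Already for $n=2$, their existence is NP-complete to decide and is not implied by arc-connectivity two [8]. The exchange of fixed linear functions of the states is studied in [9, 10], with algorithms for special classes of graphs. We know of no earlier characterization of the directed networks on which such an exchange can solve (1).

Our main result is a matrix form of the balancing lemma. Call an arc that carries one real signal a *channel*, and suppose that at least $n$ channels enter every nonempty proper set of agents. Then the channels can be given fixed directions $a_e\in\mathbb R^n$ whose rank-one weights $a_ea_e^{\rm T}$ balance at every agent and enforce consensus (Theorem 1). With these weights, the algorithm of [3] solves (1) for strongly convex costs, although each channel transmits only one projection of its sender's state (Theorem 2).

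The cut condition is also necessary for every smooth time-invariant algorithm that, starting from an equilibrium, tracks small changes of the costs in the sense of Definition 2 (Theorem 3). Within this class, a graph of arc-connectivity $k$ therefore needs exactly $\lceil n/k\rceil$ signals per link. The same threshold holds with shared channels and relays, by a more elaborate algorithm (Theorem 4). All designs are made off-line from the graph, as is $\Xi$ in [3].

***Methodology.*** The network is a directed multigraph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,N\}$. Channel $e\in\mathcal E$ runs from its tail $t(e)$ to its head $h(e)$. A link with $m$ signals consists of $m$ parallel channels. The graph is *$n$-arc-strong* if at least $n$ channels enter every nonempty proper subset of $\mathcal V$. Its *arc-connectivity* is the largest such $n$.

Let $x$ stack the states $x_i\in\mathbb R^n$, and write

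$$\tilde f(x)=\sum_if_i(x_i),\qquad \bar x=1_N\otimes\omega^\star,\qquad J=\tfrac1N1_N1_N^{\rm T}\otimes I_n,\qquad \Pi=I-J.$$

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex, $\mu>0$, and has a $K$-Lipschitz gradient.

**Definition 1.** Directions $a=(a_e)_{e\in\mathcal E}$ in $\mathbb R^n$ are *balanced* if

$$D_i(a):=\sum_{h(e)=i}a_ea_e^{\rm T}-\sum_{t(e)=i}a_ea_e^{\rm T}=0,\qquad i\in\mathcal V.\tag{2}$$

They are *rigid* if the equations $a_e^{\rm T}(x_{h(e)}-x_{t(e)})=0$, $e\in\mathcal E$, imply $x_1=\dots=x_N$. The set of balanced rigid families of directions is denoted by $\mathcal M(\mathcal G)$.

This is the rigidity of Whiteley's frames [11], called well-configuredness in [10]. It is an open condition on $a$, since it says that a matrix has its largest possible rank $n(N-1)$.

Channel $e$ transmits the number $y_e=a_e^{\rm T}x_{t(e)}$, and agent $i$ forms

$$(\mathcal Lx)_i=\sum_{h(e)=i}a_e\,(a_e^{\rm T}x_i-y_e).$$

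We study the algorithm of [3] with $\mathcal L$ in place of $\Xi L\otimes I_n$:

$$\dot x=-\nabla\tilde f(x)-\alpha\mathcal Lx-v,\tag{3a}$$

$$\dot v=\alpha\beta\mathcal Lx,\qquad \sum_iv_i(0)=0.\tag{3b}$$

Here $\alpha,\beta>0$ are constant gains, and the auxiliary states $v_i$ are never transmitted.

For $n=1$, condition (2) is linear in the weights $a_e^2$, and the Perron–Frobenius theorem solves it. For $n>1$ the rank constraint makes it a system of quadratic equations. We first describe its rigid solutions. In Lemmas 1 and 2, and in the proof of Theorem 1, graphs may have loops or a single vertex.

**Lemma 1.** If $\mathcal M(\mathcal G)$ is nonempty, it is a smooth submanifold of $(\mathbb R^n)^{\mathcal E}$. Every normal vector at $a\in\mathcal M(\mathcal G)$ has the form

$$\big((Y_{h(e)}-Y_{t(e)})\,a_e\big)_{e\in\mathcal E}\tag{4}$$

for some symmetric $n\times n$ matrices $Y_1,\dots,Y_N$.

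*Proof.* The map $D=(D_i)$ takes values in the space $\mathcal S$ of $N$-tuples of symmetric matrices with sum zero. For $Y\in\mathcal S$, its derivative satisfies

$$\sum_i{\rm tr}\big(Y_i\,D_i'(a)\delta\big)=2\sum_e\delta_e^{\rm T}(Y_{h(e)}-Y_{t(e)})a_e.\tag{5}$$

Let $a$ be rigid, and let $Y\in\mathcal S$ be orthogonal to the range of $D'(a)$. Then (4) vanishes. For any $u\in\mathbb R^n$, the vectors $x_i=Y_iu$ satisfy

$$a_e^{\rm T}(x_{h(e)}-x_{t(e)})=u^{\rm T}(Y_{h(e)}-Y_{t(e)})a_e=0,$$

so they are all equal. Hence the $Y_i$ are equal, and $Y=0$.

Thus $D$ is a submersion on the open set of rigid families, and its zero set there is a manifold. The normal space is the range of the adjoint of $D'(a)$, which is given by (5). ∎

The next lemma is the key step. It shows that balance never forces a linear dependence among $n$ channels.

**Lemma 2.** Suppose that $\mathcal M(\mathcal G)\neq\emptyset$, and let $\mathcal F\subseteq\mathcal E$ with $|\mathcal F|\leqslant n$. Then there is $a\in\mathcal M(\mathcal G)$ for which the vectors $a_e$, $e\in\mathcal F$, are linearly independent.

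*Proof.* Let $A(a)$ be the $n\times|\mathcal F|$ matrix with columns $a_e$, $e\in\mathcal F$. Choose $a\in\mathcal M(\mathcal G)$ to maximize its rank $r$, and suppose that $r<|\mathcal F|$. Then also $r<n$, so there are nonzero vectors $c\in\mathbb R^{\mathcal F}$ and $w\in\mathbb R^n$ with

$$A(a)c=0,\qquad w^{\rm T}A(a)=0.$$

Take a smooth curve in $\mathcal M(\mathcal G)$ through $a$ with velocity $\delta$, and choose bases in which $A(a)={\rm diag}(I_r,0)$. The rank is at most $r$ along the curve, so the Schur complement of the leading $r\times r$ block vanishes near $a$. Its derivative at $a$ is the lower right block of $A(\delta)$. Therefore $w^{\rm T}A(\delta)c=0$ for every tangent vector $\delta$.

Put $c_e=0$ for $e\notin\mathcal F$. We have shown that $(c_ew)_{e\in\mathcal E}$ is a normal vector. By Lemma 1, there are symmetric matrices $Y_i$ with

$$(Y_{h(e)}-Y_{t(e)})a_e=c_ew,\qquad e\in\mathcal E.\tag{6}$$

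For $u\perp w$, the vectors $x_i=Y_iu$ satisfy $a_e^{\rm T}(x_{h(e)}-x_{t(e)})=c_eu^{\rm T}w=0$. By rigidity, every difference $Y_i-Y_j$ vanishes on $w^\perp$. Being symmetric, it is a multiple of $ww^{\rm T}$.

For $e\in\mathcal F$ we have $w^{\rm T}a_e=0$, so the left side of (6) is zero. This gives $c=0$, a contradiction. ∎

To *pinch* a set of arcs is to add one new vertex $k$ and replace each arc $j\to i$ of the set by $j\to k$ and $k\to i$. We use Mader's theorem [12]: every $n$-arc-strong directed multigraph can be built from a single vertex by repeatedly adding an arc, possibly a loop, or pinching $n$ existing arcs. Inductions by pinching are familiar in rigidity theory [13].

**Theorem 1** (matrix balancing)**.** A directed multigraph has balanced rigid directions in $\mathbb R^n$ if and only if it is $n$-arc-strong.

*Proof.* Let $a$ be balanced, and suppose that fewer than $n$ arcs enter a nonempty proper set $S$. Choose $u\ne0$ orthogonal to their directions. Summing (2) over $S$ gives

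$$\sum_{e\text{ leaving }S}(a_e^{\rm T}u)^2=\sum_{e\text{ entering }S}(a_e^{\rm T}u)^2=0.$$

Setting $x_i=u$ on $S$ and $x_i=0$ elsewhere shows that $a$ is not rigid.

For the converse, follow Mader's construction. On a single vertex, every family is balanced and rigid. When an arc is added, give it the direction $0$, which preserves both properties.

When a set $\mathcal F$ of $n$ arcs is to be pinched, first use Lemma 2 to choose $a\in\mathcal M(\mathcal G)$ such that $(a_e)_{e\in\mathcal F}$ is a basis of $\mathbb R^n$. Give the direction $a_e$ to both arcs that replace $e$. Then (2) holds at the old vertices and at the new vertex $k$.

Suppose that $x$ satisfies the rigidity equations of the new graph. For $e\in\mathcal F$,

$$a_e^{\rm T}x_{t(e)}=a_e^{\rm T}x_k=a_e^{\rm T}x_{h(e)}.$$

The equations of the old graph therefore hold, and the old vertices share a value $\omega$. Moreover, $x_k-\omega$ is orthogonal to a basis, so $x_k=\omega$. The new family is rigid. ∎

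Balanced rigid directions give $\mathcal L$ the properties that make $\Xi L$ useful. Direct expansion yields

$$\sum_i(\mathcal Lx)_i=\sum_iD_i(a)x_i,$$

$$x^{\rm T}\mathcal Lx=\frac12\sum_e\big(a_e^{\rm T}(x_{h(e)}-x_{t(e)})\big)^2+\frac12\sum_ix_i^{\rm T}D_i(a)x_i.$$

Hence, for $a\in\mathcal M(\mathcal G)$, there is $\lambda>0$ such that

$$\mathcal LJ=J\mathcal L=0,\qquad x^{\rm T}\mathcal Lx\geqslant\lambda\|\Pi x\|^2\quad\text{for all }x.\tag{7}$$

In particular, $\dot x=-\mathcal Lx$ computes the exact average of the initial vectors without any auxiliary state.

**Theorem 2.** Let $\mathcal G$ be $n$-arc-strong, let $a\in\mathcal M(\mathcal G)$, and let $\lambda$ satisfy (7). The following hold for every $x(0)$.

(a) Under Assumption 1, if $\beta\geqslant K$ and $\alpha\geqslant2\beta/\lambda$, then algorithm (3) gives $\|x(t)-\bar x\|=O({\rm e}^{-\mu t/8})$. These gains do not depend on $\mu$.

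(b) Let each $f_i:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex, possibly nonsmooth, and read (3a) as a subgradient inclusion. If $0<\beta<\mu$, then $x(t)\to\bar x$ for every $\alpha>0$. These gains do not depend on the graph.

*Proof.* Choose $\bar g\in\partial\tilde f(\bar x)$ with $\sum_i\bar g_i=0$. Put $\rho=x-\bar x$ and $\varrho=v+\bar g$, and let $\eta+\bar g$ be the (sub)gradient used in (3a). Then

$$\dot\rho=-\eta-\alpha\mathcal L\rho-\varrho,\qquad\dot\varrho=\alpha\beta\mathcal L\rho.$$

By (3b) and (7), $\sum_i\varrho_i=0$ at all times.

(a) We use a simplified form of the Lyapunov functions in [2, 3],

$$V_1=\tfrac12\|\rho\|^2+\tfrac12\|\rho+\varrho/\beta\|^2.$$

Since $\rho^{\rm T}\varrho=(\Pi\rho)^{\rm T}\varrho$,

$$\dot V_1=-2\rho^{\rm T}\eta-\alpha\rho^{\rm T}\mathcal L\rho-2(\Pi\rho)^{\rm T}\varrho-\frac{\varrho^{\rm T}\eta}\beta-\frac{\|\varrho\|^2}\beta.$$

Young's inequality and $\|\eta\|^2\leqslant K\rho^{\rm T}\eta$ give

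$$2|(\Pi\rho)^{\rm T}\varrho|\leqslant2\beta\|\Pi\rho\|^2+\frac{\|\varrho\|^2}{2\beta},\qquad\frac{|\varrho^{\rm T}\eta|}\beta\leqslant\rho^{\rm T}\eta+\frac{\|\varrho\|^2}{4\beta}.$$

With (7), we obtain $\dot V_1\leqslant-\mu\|\rho\|^2-\|\varrho\|^2/(4\beta)$. Since $V_1\leqslant\frac32\|\rho\|^2+\|\varrho\|^2/\beta^2$ and $\mu\leqslant\beta$, it follows that $\dot V_1\leqslant-\mu V_1/4$.

(b) We use a storage function of Zames–Falb type [14]; see [15] for the passivity approach with scalar weights. The function

$$\psi(\rho)=\tilde f(\bar x+\rho)-\tilde f(\bar x)-\bar g^{\rm T}\rho-\tfrac\beta2\|\rho\|^2$$

is finite and $(\mu-\beta)$-strongly convex, with minimum $\psi(0)=0$. Its conjugate $\psi^*$ is thus nonnegative and coercive, and has a Lipschitz gradient.

Put $g=\eta-\beta\rho\in\partial\psi(\rho)$, $p=-\beta\rho-\varrho$ and $\sigma=\nabla\psi^*(p)$. Then $p\in\partial\psi(\sigma)$, and

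$$\dot\rho=-(g-p)-\alpha\mathcal L\rho,\qquad\dot p=\beta(g-p).$$

For $V_2=\frac12\|\rho\|^2+\psi^*(p)/\beta$, we have almost everywhere

$$\dot V_2=-(\rho-\sigma)^{\rm T}(g-p)-\alpha\rho^{\rm T}\mathcal L\rho\leqslant-(\mu-\beta)\|\rho-\sigma\|^2-\alpha\lambda\|\Pi\rho\|^2.$$

Solutions of the inclusion exist locally, because its right side is upper semicontinuous with nonempty compact convex values. The last inequality shows that they are bounded, hence global and Lipschitz in time. Barbalat's lemma gives $\rho-\sigma\to0$ and $\Pi\rho\to0$.

Let $m$ be the mean of the $\rho_i$. Then $\sigma_i-m\to0$ and $\sum_ip_i=-\beta Nm$. Since $0\in\partial\psi(0)$, monotonicity gives

$$0\leqslant p^{\rm T}\sigma=-\beta N\|m\|^2+o(1).$$

Thus $m\to0$, and $\rho\to0$. ∎

The proof uses only (7), so the directions need not be stored exactly. For $a'$ near $a$, the space

$$\Big\{c\in\mathbb R^{\mathcal E}:\ \sum_{h(e)=i}c_ea'_e=\sum_{t(e)=i}c_ea'_e\ \text{ for all }i\Big\}$$

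has constant dimension by rigidity, and so varies continuously with $a'$. For $a'=a$, it contains each of the $n$ coordinate sequences of $a$. Project the coordinate sequences of $a'$ onto this space to obtain vectors $b_e$ near $a_e$. If $a'$ is close enough to $a$, the weights $b_e(a'_e)^{\rm T}$ satisfy (7) with $\lambda/2$. They are rational when $a'$ is rational.

We now show that larger internal states and nonlinear messages cannot lower the threshold. It suffices to consider the costs $f_i(\omega)=\frac12\|\omega-\theta_i\|^2$, for which $\omega^\star$ is the mean $\bar\theta$ of the $\theta_i$.

**Definition 2.** A *time-invariant algorithm* for these costs has the form

$$\dot z_i=F_i(z_i,y^{\rm in}_i,\theta_i),\qquad y_e=G_e(z_{t(e)},\theta_{t(e)}),\qquad x_i=X_i(z_i,y_i^{\rm in},\theta_i).$$

Here $z_i$ has any finite dimension, $y_i^{\rm in}$ collects the signals received by agent $i$, and all maps are $C^1$. The algorithm is *tracking* if it has an equilibrium $z^\circ$ for $\theta=0$, and there is a function $\varepsilon(t)\to0$ such that, for all sufficiently small constant $\theta$, the solution from $z^\circ$ exists for all $t\geqslant0$ and satisfies

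$$\|x_i(t)-\bar\theta\|\leqslant\varepsilon(t)\|\theta\|,\qquad i\in\mathcal V.$$

The maps and $z^\circ$ may depend on the whole graph. No stability under other initial conditions is required, so conservation laws such as the one in (3b) are allowed.

**Theorem 3** (min-cut theorem)**.** The following statements are equivalent.

1. $\mathcal G$ is $n$-arc-strong.
2. For every $K$, there are directions and gains with which (3) solves (1) exponentially, for all costs satisfying Assumption 1 with any $\mu>0$.
3. A tracking time-invariant algorithm exists on $\mathcal G$.

*Proof.* Theorems 1 and 2(a) show that statement 1 implies statement 2. For the costs of Definition 2, algorithm (3) is linear in its state and in $\theta$, and the origin is an equilibrium for $\theta=0$. Hence statement 2 implies statement 3.

Assume statement 3, and suppose that only $d<n$ channels enter a nonempty proper set $S$. Fix $i\in S$ and $j\notin S$. Let $H(t)$ be the $n\times n$ derivative of $x_i(t)$ with respect to $\theta_j$ at $\theta=0$. It is a step response of the linearization at $z^\circ$, and tracking gives $H(t)\to I_n/N$. Its Laplace transform $\hat H$ is therefore analytic for ${\rm Re}\,s>0$, and

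$$s\hat H(s)\to I_n/N\quad\text{as }s\downarrow0.\tag{8}$$

In the linearization, the agents of $S$ form a linear time-invariant system that starts at zero and is driven only by the $d$ entering signals. For large ${\rm Re}\,s$, the matrix $\hat H(s)$ is thus the product of an $n\times d$ matrix and a $d\times n$ matrix. By analyticity, $\det\hat H\equiv0$, which contradicts (8). ∎

**Corollary 1.** Let a directed graph have arc-connectivity $k\geqslant1$, and let each of its links carry $m$ signals. A tracking time-invariant algorithm exists if and only if $m\geqslant\lceil n/k\rceil$. In that case (3) applies, with a constant $\lambda>0$ that depends only on the graph and not on $n$.

*Proof.* The multigraph of channels has arc-connectivity $mk$, so the first claim follows from Theorem 3. For the second, take balanced rigid directions $a_e\in\mathbb R^k$ on the original graph. Give the $l$-th channel of link $e$ the direction $a_e\otimes u_l$, where $u_1,\dots,u_m$ is the standard basis of $\mathbb R^m$. This preserves (2) and $\lambda$. Deleting the last $mk-n$ coordinates preserves (2) and does not decrease $\lambda$. ∎

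Finally, we allow wireless channels and routers. A *shared channel* has one transmitter and any set of receivers. A *relay* is a node with a state but no cost or output. A channel enters a set of nodes if its transmitter is outside the set and at least one receiver is inside. Definition 2 extends directly to such networks.

**Theorem 4.** On a network with shared channels and relays, a tracking time-invariant algorithm exists if and only if at least $n$ channels enter every set of nodes that contains some but not all agents. Under this condition, for given $\mu$ and $K$, there is a time-invariant algorithm that solves (1) exponentially for all costs satisfying Assumption 1, with its filter states initialized at zero.

*Proof.* Necessity is proved as in Theorem 3, with agents $i\in S$ and $j\notin S$.

For sufficiency, we start with the algebraic network coding argument of [16]. Let

$$\dot y=(Q-I)y+\sum_jB_ju_j,\qquad\Gamma_{ij}(s)=C_i\big((s+1)I-Q\big)^{-1}B_j,$$

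where $u_j\in\mathbb R^n$ is chosen by agent $j$. The entry $Q_{e'e}$ may be nonzero only if the transmitter of $e'$ receives $e$. The matrix $B_j\in\mathbb R^{\mathcal E\times n}$ is supported on the channels sent by $j$, and $C_i\in\mathbb R^{n\times\mathcal E}$ on those received by $i$.

For distinct agents $i,j$, Menger's theorem gives $n$ channel-disjoint paths from $j$ to $i$. Taking $Q,B_j,C_i$ to be the indicators of these paths gives $\Gamma_{ij}(0)=I_n$. Thus each $\det\Gamma_{ij}(0)$, $i\ne j$, is a nonzero rational function of the free entries. We can therefore fix entries with $\|Q\|<1$ for which all these determinants are nonzero. Every $\Gamma_{ij}(s)$ is then stable.

Next we build a filter that averages local inputs $r_j$. Each agent $j\ne1$ applies

$$u_j=\Gamma_{1j}(0)^{-1}\frac{s}{s+1}\,r_j.$$

Agent 1 computes its own echo $\Gamma_{11}(s)u_1$ locally, subtracts it from $C_1y$ and integrates. The result is

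$$\phi=\sum_{j\ne1}\Gamma_{1j}(s)\Gamma_{1j}(0)^{-1}\frac{r_j}{s+1}.$$

It sets $u_1=w_1=(\phi+r_1)/N$, and each other agent sets $w_i=\Gamma_{i1}(0)^{-1}C_iy$. From zero initial states, the map from $r$ to $w$ has a proper stable transfer matrix with value $J$ at $s=0$.

Close the loop with

$$r=x-\nabla\tilde f(x)/K,\qquad\dot x=\gamma(w-x),\qquad\gamma>0.$$

For the analysis, realize the filter as $\dot\zeta=A_0\zeta+B_0r$, $w=C_0\zeta+D_0r$, with $A_0$ Hurwitz. For $\xi=\zeta+A_0^{-1}B_0r$ and $\rho=x-\bar x$,

$$\dot\xi=A_0\xi+A_0^{-1}B_0\dot r,\qquad\dot\rho=\gamma\,(Jr-\bar x-\rho+C_0\xi).$$

Assumption 1 gives $\|Jr-\bar x\|\leqslant(1-\mu/K)\|\rho\|$, and $\|\dot r\|\leqslant\|\dot\rho\|$ almost everywhere. Let $P\succ0$ solve $A_0^{\rm T}P+PA_0=-I$, and put $V_3=\|\rho\|^2+\xi^{\rm T}P\xi$. For a constant $c$ independent of $\gamma$ and of the costs,

$$\dot V_3\leqslant-2\gamma(\mu/K)\|\rho\|^2+c\gamma\|\rho\|\|\xi\|-(1-c\gamma)\|\xi\|^2.$$

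This is negative definite for small $\gamma$, which proves exponential convergence. For the costs of Definition 2 the algorithm is linear, and hence tracking. ∎

Taking all nodes but one agent as the set in Theorem 4 shows that every agent must transmit at least $n$ signals. If each agent broadcasts the same signals to all its out-neighbors, the $n$ signals of [2, 3] are therefore optimal in this class. Unlike (3), the algorithm of Theorem 4 needs a leader, additional filters and a slow outer loop.

***Example validation.*** Consider $n=2$ and five agents joined by the following eleven channels. The graph is unbalanced, since agent 1 has two incoming and three outgoing channels.

| Channels | Direction $a_e^{\rm T}$ |
|---|---|
| $1\to2,\ 2\to4,\ 3\to1$ | $(1,0)$ |
| $3\to5,\ 5\to4$ | $(0,1)$ |
| $2\to3,\ 4\to2$ | $(1,1)/\sqrt2$ |
| $4\to1$ | $(1,-1)/\sqrt2$ |
| $1\to3,\ 1\to5,\ 5\to3$ | $(1,-1)/2$ |

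At agents 3 and 4, both sums in (2) equal $I_2$. At agents 1, 2 and 5, the incoming and outgoing weights agree direction by direction. Hence the directions are balanced.

To check rigidity, set $x_1=0$. The channels $1\to3$ and $3\to1$ give $x_3=0$. The pairs $(1\to2,\,2\to3)$, $(1\to5,\,3\to5)$ and $(2\to4,\,5\to4)$ then give $x_2=x_5=x_4=0$. By Theorem 2, algorithm (3) solves every two-dimensional DOP satisfying Assumption 1 with one signal per link.

No assignment of coordinates to channels can do this. It would require two arc-disjoint strongly connected spanning subgraphs, one of which has five arcs and is thus a Hamiltonian cycle. The only such cycles are $1\to2\to3\to5\to4\to1$ and $1\to5\to4\to2\to3\to1$. Removing the first leaves no channel out of $\{2,4\}$, and removing the second leaves none out of $\{3,5\}$.

***Conclusion.*** A directed graph admits balanced rigid rank-one weights in dimension $n$ exactly when it is $n$-arc-strong. This identifies the minimum cut as the largest dimension that a tracking time-invariant algorithm can handle, and algorithm (3) attains it without transmitting auxiliary states. The necessity does not apply to algorithms with clocks or persistent oscillations. We have not bounded $\lambda$ from below in terms of $N$, and we have no distributed method for computing the directions. Both questions remain open.
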